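# Nearest neighbor regression for strong mixing processes: a corrected theorem with a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Rakotomarolahy (2012) states the bias, variance, mean square error and normal limit of the $k$-nearest neighbor regression estimate for $\alpha$-mixing time series. We show that his main theorem is false as printed, and we give a short proof of a corrected version. His mixing and moment conditions are unchanged. We require a bounded conditional density given the whole past, regular weights of size at most $C/k$, local regularity at a point of positive density, and $n^\varepsilon\le k\le n^{1-\varepsilon}$. The asymptotic variance and the normal limit then hold for every degree of smoothness $p$. The announced bias and error rates hold for $p=1$, and for $p=2$ with centered weights. They fail for every $p\ge3$.

**Keywords:** nearest neighbor, $\alpha$-mixing, random radius, mean square error, asymptotic normality.

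**JEL:** C14 - C22.

## 1 Introduction

The $k$-nearest neighbor ($k$-NN) regression estimate is well understood for independent data. Mack (1981) found its bias, variance and normal limit for kernel weights, and Stute (1984) treated a version based on ranks. Portier (2021) obtains the normal limit from a functional central limit theorem in which the radius of the neighborhood is a parameter.

In a time series each response is also a later regressor. One therefore cannot condition on the regressors, and the choice of the neighbors depends on the responses being averaged. For dependent data, Yakowitz (1987) studied the mean square error. Yoshihara (1988), Boente and Fraiman (1990) and Mehra, Ramakrishnaiah and Sudhakara Rao (1991) proved normal limits for several nearest neighbor estimates. Gao, Hou and Lin (2026) study the radius itself.

Following Guégan and Rakotomarolahy (2009), Rakotomarolahy (2012), called [R] below, considers regressors of dimension $d$, smoothness $p$, and

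$$k=\lfloor n^Q\rfloor,\qquad Q=\frac{2p}{2p+d},\qquad \beta=\frac{(1-Q)p}{d}=\frac Q2 .$$

His Theorem 2.1 asserts a bias $O(n^{-\beta})$, a variance $\gamma^2v(x)/k$ and a mean square error $O(n^{-Q})$. Here $v$ is the conditional variance, and $\gamma=1$ for uniform weights. His Theorem 2.2 asserts asymptotic normality. We read the variance formula as an asymptotic equivalence, since the proof in [R] also has a remainder.

**Theorem 2.1 of [R] cannot be proved at its printed strength, because it is false.** We give three counterexamples that satisfy its assumptions:

- The rates fail for $p\ge3$, even for a Gaussian AR(1) series.
- The variance formula fails for a 2-dependent series with uniform weights.
- The permitted weights need not give a consistent estimate.

We therefore prove a corrected theorem, under Assumptions 2.1–2.4 below. All its conclusions follow from one fact: up to an error $o(k^{-1/2})$ in $L^2$, the estimate is a linear statistic on a nonrandom ball. The random radius is removed by monotonicity and dominated convergence along one geometric grid. This replaces both a functional limit theorem and a separate treatment of the moments. The only mixing results we cite are two classical covariance inequalities.

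The ingredients have earlier sources. Enclosing the random radius between fixed ones is due to Collomb (1980). The geometric grid adapts Lemma 3 of Huber (1967). The variance bound combines the martingale splitting of Wu and Mielniczuk (2002) with the projections of McLeish (1975), and the blocking is Bernstein's. What we add is the observation that uniform integrability turns the grid argument into an $L^2$ statement, and that this suffices under the mixing rate of [R].

Section 2 contains the results and their proofs. Section 3 gives the counterexamples, and Section 4 concludes.

## 2 Nearest neighbor regression estimate

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real process. Put $\mathcal F_i=\sigma(X_j,\ j\le i)$ and

$$\alpha(j)=\sup\{|P(A\cap A')-P(A)P(A')|:\ A\in\mathcal F_0,\ A'\in\sigma(X_i,\ i\ge j)\}.$$

We observe $\underline X_i=(X_{i-d+1},\dots,X_i)$ and $Y_i=X_{i+1}$ for $1\le i\le n$. Let $h$ be the density of $\underline X_0$, and let $m(z)$ and $v(z)$ be the mean and variance of $Y_0$ given $\underline X_0=z$.

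Fix $x\in\mathbb R^d$. Write $B(\rho)$ for the closed Euclidean ball of center $x$ and radius $\rho$, and $c_d$ for the volume of the unit ball. Let $R_n$ be the distance from $x$ to its $k$-th nearest neighbor, and $Y_{(j)}$ the response of the $j$-th nearest neighbor. The estimate is

$$m_n(x)=\sum_{j=1}^k w_jY_{(j)},\qquad w_j\ge0,\quad \sum_{j=1}^kw_j=1. \tag{2.1}$$

### 2.1 Second order properties

The first assumption is the dependence condition of [R].

**Assumption 2.1.** For some $\delta>0$ and $s=2+\delta$, we have $E|X_0|^s<\infty$ and $\sum_j j^{2/\delta}\alpha(j)<\infty$.

Since $\alpha$ is nonincreasing, this gives $\alpha(j)=O(j^{-s/\delta})$.

**Assumption 2.2.** Near $x$, the functions $h$ and $m$ are of class $C^p$, $p\ge1$, and $v$ is continuous. Moreover $h(x)>0$, and $E[|Y_0|^s1_{B(\rho)}(\underline X_0)]=O(\rho^d)$ as $\rho\to0$.

The proof in [R] also uses this regularity of $m$ and $v$. The last two conditions hold at almost every $x$ for the law of $\underline X_0$, by Lebesgue's differentiation theorem.

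**Assumption 2.3.** Given $\mathcal F_i$, the variable $X_{i+1}$ has a conditional density bounded by a constant $M$.

It follows that $\underline X_i$ has a conditional density at most $M^d$ given $\mathcal F_{i-d}$. It also follows that the distances $|\underline X_i-x|$ are almost surely distinct.

**Assumption 2.4.** For some $\varepsilon>0$ and all large $n$, we have $n^\varepsilon\le k\le n^{1-\varepsilon}$. The weights are of one of two kinds.

(a) *Kernel weights.* Observation $i$ has weight proportional to $K((x-\underline X_i)/R_n)\,\omega(x-\underline X_i)$. The function $\omega$ is Lipschitz and lies between two positive constants. The kernel $K\ge0$ is bounded away from zero on the open unit ball. It is a difference of two bounded measurable functions that vanish outside the closed unit ball and are nonincreasing along rays from the origin. We put $\gamma^2=c_d\int K^2/(\int K)^2$.

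(b) *Rank weights.* The $w_j$ are nonrandom. With $w_{k+1}=0$, they satisfy $\sum_{j\le k}|w_j-w_{j+1}|=O(1/k)$ and $k\sum_jw_j^2\to\gamma^2$.

In both cases $\max_jw_j\le C/k$. Uniform weights are of both kinds and have $\gamma=1$. We call the weights *centered* if they are of kind (b), or of kind (a) with $\int uK(u)\,du=0$. Put $p_*=2$ if $p\ge2$ and the weights are centered, and $p_*=1$ otherwise.

**Theorem 2.1.** *Under Assumptions 2.1–2.4:*

*(i)* $E\,m_n(x)-m(x)=O\big((k/n)^{p_*/d}\big)+o(k^{-1/2})$;

*(ii)* $\operatorname{Var}m_n(x)=\big(\gamma^2v(x)+o(1)\big)/k$;

*(iii)* $E\big(m_n(x)-m(x)\big)^2=O\big(k^{-1}+(k/n)^{2p_*/d}\big)$.

*In particular, if $p=p_*$ and $k=\lfloor n^Q\rfloor$, the bias is $O(n^{-\beta})$ and the mean square error is $O(n^{-Q})$.*

The proof first treats sums over nonrandom balls (Lemmas 2.1 and 2.2). It then discards the event that $R_n$ is large (Lemma 2.3) and replaces $R_n$ by a nonrandom radius (Lemma 2.4 and Proposition 2.1).

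We use two standard inequalities. The first is Davydov's (Hall and Heyde, 1980, Corollary A.2). If $U$ is $\mathcal F_0$-measurable and $V$ depends only on $(X_i)_{i\ge j}$, then

$$|\operatorname{Cov}(U,V)|\le8\,\alpha(j)^{\delta/s}\|U\|_s\|V\|_s. \tag{2.2}$$

The second is due to Volkonskii and Rozanov (1959). If complex variables $U_1,\dots,U_J$ of modulus at most 1 depend on successive stretches of the process lying at least $\ell$ apart, then

$$\Big|E\prod U_j-\prod EU_j\Big|\le16J\alpha(\ell). \tag{2.3}$$

Throughout, $n$ is large, $\|\cdot\|$ is the $L^2$ norm, and $C$ denotes constants independent of $n$. Put $q=k/n$ and define $r$ by $P(\underline X_0\in B(r))=q$. Then $c_dh(x)r^d\sim q$.

A *local array* is a sequence $Z_i=g(\underline X_i)\psi(Y_i)$ in which $g$ and $\psi$ may depend on $n$ and satisfy

$$|g|\le C1_B,\qquad B=B(Lr),\qquad |\psi(y)|\le C(1+|y|),$$

with $L$ fixed. Put $\tau=q^{-1}\int|g|$, which is bounded. Assumption 2.2 gives

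$$EZ_0^2\le C\tau q,\qquad E\big[1_B(\underline X_0)|\psi(Y_0)|^s\big]\le Cq. \tag{2.4}$$

**Lemma 2.1.** *For a local array, uniformly in $I\subset\{1,\dots,n\}$,*

$$\operatorname{Var}\sum_{i\in I}Z_i\le C|I|q\sqrt\tau\qquad\text{and}\qquad \operatorname{Var}\sum_{i\in I}Z_i=|I|\big(EZ_0^2+o(q)\big).$$

*The constant depends on the array only through the constants in its definition.*

*Proof.* For $j\ge d$ we have $E[|g(\underline X_j)|\mid\mathcal F_0]\le M^d\tau q$. The conditional Hölder inequality and (2.4) give

$$\|E[Z_j\mid\mathcal F_0]\|_s\le C(\tau q)^{1-1/s}q^{1/s}\le Cq\sqrt\tau. \tag{2.5}$$

Hence, by (2.2),

$$a_j^2:=\operatorname{Var}E[Z_j\mid\mathcal F_0]=\operatorname{Cov}\big(E[Z_j\mid\mathcal F_0],Z_j\big)\le C\sqrt\tau\,q^{1+1/s}/j .$$

Write $Z_i-EZ_i=U_i+V_i$, where $U_i=Z_i-E[Z_i\mid\mathcal F_{i-d}]$ and

$$V_i=\sum_{j=d}^{n-1}\big(E[Z_i\mid\mathcal F_{i-j}]-E[Z_i\mid\mathcal F_{i-j-1}]\big)+\big(E[Z_i\mid\mathcal F_{i-n}]-EZ_i\big).$$

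For fixed $j$, the differences in this sum are orthogonal as $i$ varies, with squared norm $a_j^2-a_{j+1}^2$. Therefore

$$\Big\|\sum_IV_i\Big\|\le\sqrt{|I|}\Big(\sum_{j=d}^{n-1}\sqrt{a_j^2-a_{j+1}^2}+\sqrt n\,a_n\Big)\le C\big(|I|q\sqrt\tau\big)^{1/2}q^{1/(2s)}\log n,$$

because, by Cauchy–Schwarz, each range $J\le j<2J$ contributes at most $\sqrt J\,a_J$. The factor $q^{1/(2s)}\log n$ tends to 0.

Next, $EU_iU_j=0$ when $|i-j|>d$, and $EU_0^2\le EZ_0^2\le C\tau q$. This proves the first claim.

By (2.5), $EU_0U_j=EZ_0Z_j+o(q)$ for $0\le j\le d$. For $1\le j\le d$, conditioning on $\mathcal F_{j-1}$ gives $P(\underline X_0\in B,\ \underline X_j\in B)\le Crq$. Hölder's inequality then gives $|EZ_0Z_j|\le Cq^{2/s}(rq)^{\delta/s}=o(q)$. This proves the second claim. ∎

**Lemma 2.2.** *For a local array, put $G_n=k^{-1/2}\sum_{i=1}^n(Z_i-EZ_i)$. If $EZ_0^2/q\to\sigma^2$, then $G_n\to\mathcal N(0,\sigma^2)$ in distribution. Whether or not $EZ_0^2/q$ converges, $(G_n^2)$ is uniformly integrable.*

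*Proof.* By (2.4), $E[Z_0^2;\ |\psi(Y_0)|>\log n]=o(q)$. By Lemma 2.1 we may thus assume $|\psi|\le\log n$.

Cut $\{1,\dots,n\}$ into blocks of length $\lfloor\sqrt n\rfloor$ separated by gaps of length $\ell=\lfloor\sqrt n/\log n\rfloor$. The $o(n)$ indices left over are negligible, by Lemma 2.1. Since $\sqrt n\,\alpha(\ell-d)\to0$, inequality (2.3) applied to characteristic functions lets us treat the block sums as independent. Their variances add up to $k(\sigma^2+o(1))$, again by Lemma 2.1.

It remains to check Lindeberg's condition. Let $H$ count the indices $i$ of a block with $\underline X_i\in B$. The centered block sum $\zeta$ satisfies $|\zeta|\le C(H+EH)\log n$, and $EH\le C\sqrt{kq}=o(\sqrt k/\log n)$. Split $H$ according to the residue of $i$ modulo $d$, and use $P(\underline X_i\in B\mid\mathcal F_{i-d})\le Cq$. Convexity and successive conditioning give

$$Ee^{H/d}\le(1+Cq)^{\sqrt n}\le e^{C\sqrt{kq}}.$$

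So for each $\eta>0$ there is $\eta'>0$ with $P(|\zeta|>\eta\sqrt k)\le\exp(-\eta'\sqrt k/\log n)$. This is smaller than every power of $1/n$, while $|\zeta|\le C\sqrt n\log n$. Lindeberg's condition follows.

Finally, every subsequence has a further subsequence along which $EZ_0^2/q$ tends to some $\sigma^2$. Along it, $G_n\to\mathcal N(0,\sigma^2)$ and $EG_n^2\to\sigma^2$. These two facts imply uniform integrability of $G_n^2$ (Billingsley, 1999, Theorem 3.6). ∎

Put $\xi_i=Y_i-m(x)$, and let $\bar\xi$ be the average of $|\xi_i|$ over the $k$ nearest neighbors.

**Lemma 2.3.** *There is $L>1$ such that the event $\Omega_n=\{R_n\le Lr\}$ satisfies*

$$P(\Omega_n^c)=O(n^{-s/\delta}),\qquad \|\bar\xi\,1_{\Omega_n^c}\|=o(k^{-1/2}).$$

*Moreover $\|\bar\xi\|=O(1)$.*

*Proof.* Take an integer $J\ge s/(\delta\varepsilon)$ and put $L^d=8J$. Choose $J$ blocks of $\lfloor n/(2J)\rfloor$ indices, separated by gaps of the same length. The number of visits to $B(Lr)$ in one block has mean $\sim4k$ and variance $O(k)$. It is therefore less than $k$ with probability $O(1/k)$. On $\Omega_n^c$ this happens in every block, so (2.3) gives

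$$P(\Omega_n^c)=O(k^{-J})+O(n^{-s/\delta})=O(n^{-s/\delta}).$$

By Jensen's inequality, $E\bar\xi^{\,s}\le k^{-1}\sum_{i\le n}E|\xi_i|^s\le C/q$. Hölder's inequality then gives

$$\|\bar\xi\,1_{\Omega_n^c}\|^2\le Cq^{-2/s}n^{-1}=Cq^{\delta/s}/k.$$

On $\Omega_n$ we have $\bar\xi\le k^{-1}\sum_i1_{B(Lr)}(\underline X_i)|\xi_i|$, which has bounded mean and variance. ∎

Fix this $L$. For $K$ and $\omega$ as in Assumption 2.4(a), put $g_0=0$ and

$$g_t(z)=\kappa_nK\Big(\frac{x-z}{tr}\Big)\omega(x-z)\qquad(t>0),$$

where $\kappa_n$ is chosen so that $Eg_1(\underline X_0)=q$. A change of variables gives $\kappa_n\to c_d/(\omega(0)\int K)$ and $Eg_1(\underline X_0)^2/q\to\gamma^2$. Applied to each monotone part of $K$, it also gives

$$\int|g_t-g_u|\le Cq|t-u|\qquad(0\le t,u\le L). \tag{2.6}$$

For $|\psi(y)|\le C(1+|y|)$, define

$$A_\psi(t)=\sum_{i=1}^ng_t(\underline X_i)\psi(Y_i),\qquad \mu_\psi(t)=EA_\psi(t),\qquad G(t)=\frac{A_\psi(t)-\mu_\psi(t)}{\sqrt k}.$$

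The next lemma is the main step.

**Lemma 2.4.** *For each $\eta>0$ there are random variables $W_n$ with $\|W_n\|\to0$ such that*

$$|G(t)-G(1)|\le\eta\sqrt k\,|t-1|+W_n\qquad\text{for all }t\in[0,L].$$

*Proof.* By linearity we may assume that $\psi\ge0$ and that $K$ is nonincreasing along rays. Then $A_\psi$ is nondecreasing, and $\mu_\psi$ is $Ck$-Lipschitz on $[0,L]$ by (2.6).

For $\rho\in[1/2,1)$, let $\Gamma$ consist of the points $1-\rho^j$ and $1+(L-1)\rho^j$, $j\ge0$. Every $t\ne1$ in $[0,L]$ lies between two consecutive points $u_-\le t\le u_+$ of $\Gamma$. They satisfy

$$u_+-u_-\le(\rho^{-1}-1)|t-1|,\qquad |u_\pm-1|\le2|t-1|.$$

Fix $\rho$ close enough to 1, independently of $n$. Monotonicity then gives

$$G(u_-)-\tfrac\eta2\sqrt k\,|t-1|\le G(t)\le G(u_+)+\tfrac\eta2\sqrt k\,|t-1|.$$

The required inequality therefore holds with

$$W_n=\sum_{u\in\Gamma}\Big(|G(u)-G(1)|-\tfrac\eta4\sqrt k\,|u-1|\Big)_+ .$$

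By Lemma 2.1 and (2.6), the term indexed by $u$ has norm at most $C|u-1|^{1/4}$. These bounds are summable over $\Gamma$. For fixed $u$, the norm tends to 0, because $(G(u)-G(1))^2$ is uniformly integrable by Lemma 2.2 and $\sqrt k\,|u-1|\to\infty$. Dominated convergence gives $\|W_n\|\to0$. ∎

**Proposition 2.1.** *Under Assumptions 2.1–2.4 there are nonrandom functions $g$, depending on $n$, with $0\le g\le C1_{B(r)}$, $Eg(\underline X_0)=q$ and $Eg(\underline X_0)^2/q\to\gamma^2$, such that*

$$\Big\|m_n(x)-m(x)-\frac1k\sum_{i=1}^ng(\underline X_i)\xi_i\Big\|=o(k^{-1/2}). \tag{2.7}$$

*Proof. Kernel weights.* Put $T=R_n/r$. First apply Lemma 2.4 with $\eta=1/4$, $\psi=1$ and $g_t=1_{B(tr)}$. In this case $A_1(T)=k$, and for $t\le L$,

$$|\mu_1(t)-k|\ge\tfrac k2|t^d-1|\ge\tfrac k2|t-1|.$$

Hence, on $\Omega_n$,

$$\tfrac12\sqrt k\,|T-1|\le|G(T)|\le|G(1)|+\tfrac14\sqrt k\,|T-1|+W_n .$$

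This shows that $\|(T-1)1_{\Omega_n}\|=O(k^{-1/2})$. Now apply Lemma 2.4 to any $K$, $\omega$ and $\psi$. Letting $n\to\infty$ and then $\eta\to0$, we get

$$\|(G(T)-G(1))1_{\Omega_n}\|\to0. \tag{2.8}$$

Take $g=g_1$ and $\psi(y)=y-m(x)$. Write $A=A_\psi$ and $D=A_1$, so that $m_n(x)-m(x)=A(T)/D(T)$. By (2.6) and the continuity of $m$, we have $|\mu_\psi(t)-\mu_\psi(1)|\le o(k)|t-1|$ and $|\mu_1(t)-k|\le Ck|t-1|$ on $[0,L]$. So (2.8) yields

$$\|(A(T)-A(1))1_{\Omega_n}\|=o(\sqrt k),\qquad \|(D(T)-k)1_{\Omega_n}\|=O(\sqrt k).$$

Since $k-1$ observations lie strictly inside $B(R_n)$, we have $D(T)\ge k/C$. Thus $\Lambda=k/D(T)-1$ is bounded and $\|\Lambda1_{\Omega_n}\|=O(k^{-1/2})$. Also $A(1)/k=b_n+G(1)/\sqrt k$, where $b_n=\mu_\psi(1)/k\to0$. Now

$$m_n(x)-m(x)-\frac{A(1)}k=\frac{A(T)-A(1)}{D(T)}+b_n\Lambda+\frac{G(1)\Lambda}{\sqrt k}.$$

On $\Omega_n$, each term on the right has norm $o(k^{-1/2})$. For the last term we use the uniform integrability of $G(1)^2$.

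On $\Omega_n^c$, the left side is at most $C\bar\xi+|b_n|+|G(1)|/\sqrt k$ in absolute value. Its norm there is $o(k^{-1/2})$, by Lemma 2.3 and uniform integrability. This proves (2.7).

*Rank weights.* Let $B_j$ be the ball centered at $x$ with probability $j/n$, and put

$$S_j=\sum_{l\le j}\big(Y_{(l)}-m(x)\big),\qquad S_j'=\sum_{i\le n}1_{B_j}(\underline X_i)\xi_i,\qquad j_0=\lceil k^{1/4}\rceil .$$

The uniform case, just proved, applies to every sequence $j=j(n)\in[j_0,k]$. Taking the worst $j$ for each $n$ gives $\max_{j_0\le j\le k}\|S_j-S'_j\|=o(\sqrt k)$. For $j<j_0$, both $S_j$ and $S_j'$ have norm $O(j_0)=o(\sqrt k)$, by Lemmas 2.3 and 2.1 applied with $j_0$ neighbors.

Summation by parts gives $m_n(x)-m(x)=\sum_j(w_j-w_{j+1})S_j$. Replacing each $S_j$ by $S'_j$ changes this sum by $o(k^{-1/2})$ in norm. We obtain (2.7) with $g=kw_j$ on $B_j\setminus B_{j-1}$, where $B_0=\emptyset$. This function satisfies $Eg(\underline X_0)=q$ and $Eg(\underline X_0)^2=qk\sum_jw_j^2$. ∎

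*Proof of Theorem 2.1.* Put $Z_i=g(\underline X_i)\xi_i$ and

$$b_n=\frac{EZ_0}{q}=\frac1q\int g(z)\big(m(z)-m(x)\big)h(z)\,dz .$$

With $G_n$ as in Lemma 2.2, Proposition 2.1 says that

$$\big\|\sqrt k\,\big(m_n(x)-m(x)-b_n\big)-G_n\big\|\to0. \tag{2.9}$$

The continuity of $m$ and $v$ gives $EZ_0^2/q\to\gamma^2v(x)$. So $EG_n=0$ and, by Lemma 2.1, $EG_n^2\to\gamma^2v(x)$. This proves (ii), and also

$$E\,m_n(x)-m(x)=b_n+o(k^{-1/2}). \tag{2.10}$$

Since $m$ is $C^1$, we have $b_n=O(r)$. If $p\ge2$, then on $B(r)$

$$\big(m(z)-m(x)\big)h(z)\,\omega(x-z)=h(x)\,\omega(0)\,\nabla m(x)\cdot(z-x)+O(r^2),$$

with $\omega=1$ for rank weights. For centered weights the linear term contributes 0 to $b_n$, so $b_n=O(r^2)$. This proves (i), and (iii) follows from (i) and (ii).

Finally, when $k=\lfloor n^Q\rfloor$, both $(k/n)^{p/d}$ and $k^{-1/2}$ are of order $n^{-\beta}$. ∎

### 2.2 Asymptotic normality

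The limit law needs no further assumption and no restriction on $p$.

**Theorem 2.2.** *Under Assumptions 2.1–2.4,*

$$\sqrt k\,\big(m_n(x)-E\,m_n(x)\big)\to\mathcal N\big(0,\gamma^2v(x)\big)$$

*in distribution. For $k=\lfloor n^Q\rfloor$, the factor $\sqrt k$ may be replaced by $\sqrt{n^Q}$.*

**Corollary 2.1.** *Suppose in addition that $k(k/n)^{2p_*/d}\to0$ and that $\hat\sigma\to\gamma\sqrt{v(x)}>0$ in probability. Let $z_a$ be the standard normal quantile of order $1-a/2$. Then the interval $m_n(x)\pm z_a\hat\sigma/\sqrt k$ contains $m(x)$ with probability tending to $1-a$.*

*Proof of Theorem 2.2.* By (2.9) and (2.10), the left side differs from $G_n$ by a term that tends to 0 in $L^2$. Apply Lemma 2.2. ∎

*Proof of Corollary 2.1.* By Theorem 2.1(i), the bias is $o(k^{-1/2})$. Apply Theorem 2.2 and Slutsky's lemma. ∎

**Remark 2.1.** For a Markov process of order $d$, Assumption 2.3 is exactly the bound on $f(y\mid x)$ assumed in [R]. It also holds when $X_{i+1}=\mu_i+\sigma_ie_{i+1}$, where $\sigma_i$ is bounded away from zero and $e_{i+1}$ has a bounded density and is independent of $(\mu_i,\sigma_i,\mathcal F_i)$. This covers causal ARMA, GARCH and Markov switching models with such innovations.

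**Remark 2.2.** Assumption 2.4 allows every kernel that is Lipschitz and bounded away from zero on the unit ball. It also allows nonincreasing rank weights with $w_1=O(1/k)$, provided $k\sum w_j^2$ converges. It does not cover kernels that tend to zero at the boundary, or factors $\omega$ that tend to zero at infinity. Remark 2.2 of [R] likewise takes $kw_j$ to be of constant order. We do not claim that our conditions are the weakest possible.

## 3 Application to Gaussian series: three counterexamples

Besides Assumption 2.1 and a positive variance, Theorem 2.1 of [R] assumes only $C^p$ densities, a bounded conditional density $f(y\mid x)$, and weights in $(0,1)$ that sum to 1. Each example below satisfies these assumptions for every $p$. We take $d=1$ and $k=\lfloor n^Q\rfloor$, and $(e_j)$ denotes independent standard normal variables.

**Example 3.1 (the rates fail for $p\ge3$).** Let $X_{i+1}=\frac12X_i+\frac{\sqrt3}2e_{i+1}$ be stationary. This series is geometrically mixing and has standard normal marginals. Take $x=1$ and uniform weights, so that Assumptions 2.1–2.4 hold.

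Here $m(z)=z/2$ and $h'(1)=-h(1)$, so

$$b_n=\frac{\int_{-r}^r\frac u2\,h(1+u)\,du}{\int_{-r}^rh(1+u)\,du}\sim-\frac{r^2}6 .$$

Both $n^{-\beta}$ and $k^{-1/2}$ are of order $r^p$. For $p\ge3$, (2.10) shows that the bias has exact order $r^2$. So the bias is not $O(n^{-\beta})$, and the mean square error is not $O(n^{-Q})$. No other $k$ allowed by Assumption 2.4 helps: by (2.9), the mean square error has order $k^{-1}+(k/n)^4$, hence at least order $n^{-4/5}$, whereas $Q>4/5$.

For $p=2$, the uncentered kernel $K(u)=\frac12+\frac u4$ on $[-1,1]$ gives $b_n\sim-r/12$. The announced rates then fail as well.

**Example 3.2 (the variance formula fails without Assumption 2.3).** Let $(\theta_i)$ be independent fair $\{0,1\}$ variables, independent of $(e_j)$. Put $\pi(i)=i-2\theta_i$ and $X_i=e_{\pi(i)}$. This series is stationary and 2-dependent. Two consecutive values are independent standard normals, so $m=0$ and $v=1$. Take $x=0$ and uniform weights, and break ties by the time index. The formula of [R] predicts $k\operatorname{Var}m_n(0)\to1$.

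The neighbors are determined by $(\theta_i)$ and $(|e_j|)$, and the signs of the $e_j$ are fair and independent of these variables. Averaging over the signs gives $E\,m_n(0)=0$ and $k\operatorname{Var}m_n(0)=E\Sigma/k$, where

$$\Sigma=\sum_{i,i'\text{ neighbors}}1\{\pi(i+1)=\pi(i'+1)\}\,Y_i^2 .$$

Fix $\lambda\in(0,1)$, and let $B'$ be the interval centered at 0 with probability $\lambda k/n$. By Chebyshev's inequality, with probability tending to 1 it contains at most $k$ observations, which are then all neighbors.

Let $\chi_i$ be the indicator of $(\theta_i,\dots,\theta_{i+3})=(0,0,1,1)$. If $\chi_i=1$, then $\pi(i+2)=\pi(i)$ and $\pi(i+3)=\pi(i+1)$. So, with probability tending to 1,

$$\frac\Sigma k\ge\frac1k\sum_{i\le n-2}1_{B'}(X_i)Y_i^2(1+2\chi_i).$$

The summands are finitely dependent, with mean $\frac98\lambda k/n$ and second moment $O(k/n)$. The right side therefore tends to $9\lambda/8$ in probability. Since $\Sigma\ge0$ and $\lambda$ is arbitrary,

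$$\liminf k\operatorname{Var}m_n(0)\ge 9/8 .$$

**Example 3.3 (arbitrary weights are not consistent).** Let $X_i=e_i$ and $x=0$. Take $w_1=1/2$ and $w_j=1/(2k-2)$ for $2\le j\le k$. Averaging over the signs gives $E\,m_n(0)=0$ and $\operatorname{Var}m_n(0)\ge\frac14EY_{(1)}^2$.

Condition on the index $i$ of the nearest neighbor and on $|X_i|$. Then $Y_{(1)}$ is a standard normal variable, conditioned to exceed $|X_i|$ in absolute value if $i<n$. Hence $EY_{(1)}^2\ge1$, and the variance stays at least $1/4$.

## 4 Conclusion

Theorem 2.1 of [R] is false without restrictions on the order of smoothness, on local repetition in the series, and on the weights. Under Assumptions 2.1–2.4, which keep its mixing and moment conditions, the $k$-NN estimate equals a linear statistic on a fixed ball up to $o(k^{-1/2})$ in $L^2$. This gives the asymptotic variance $\gamma^2v(x)/k$ and the normal limit for every $p$. It also gives the rates $n^{-\beta}$ and $n^{-Q}$ for $p=1$, and for $p=2$ with centered weights.

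## References

[1] Billingsley, P. (1999), *Convergence of Probability Measures*, 2nd ed., Wiley.

[2] Boente, G. and R. Fraiman (1990), "Asymptotic distribution of robust estimators for nonparametric models from mixing processes", Annals of Statistics 18, 891-906.

[3] Collomb, G. (1980), "Estimation de la régression par la méthode des k points les plus proches avec noyau", Lecture Notes in Mathematics 821, 159-175.

[4] Gao, Y., Y. Hou and Z. Lin (2026), "Nearest-neighbor radii under dependent sampling", arXiv:2605.14343.

[5] Guégan, D. and P. Rakotomarolahy (2009), "The multivariate k-nearest neighbor model for dependent variables: one-sided estimation and forecasting", halshs-00423871.

[6] Hall, P. and C.C. Heyde (1980), *Martingale Limit Theory and Its Application*, Academic Press.

[7] Huber, P.J. (1967), "The behavior of maximum likelihood estimates under nonstandard conditions", Proceedings of the Fifth Berkeley Symposium 1, 221-233.

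[8] Mack, Y.P. (1981), "Local properties of k-NN regression estimates", SIAM Journal on Algebraic and Discrete Methods 2, 311-323.

[9] McLeish, D.L. (1975), "A maximal inequality and dependent strong laws", Annals of Probability 3, 829-839.

[10] Mehra, K.L., Y.S. Ramakrishnaiah and M. Sudhakara Rao (1991), "Asymptotic normality of rank nearest neighbor regression function estimators under strong mixing", Yokohama Mathematical Journal 39, 49-60.

[11] Portier, F. (2021), "Nearest neighbor process: weak convergence and non-asymptotic bound", arXiv:2110.15083.

[12] Rakotomarolahy, P. (2012), "Statistical properties of nearest neighbor regression function estimate for strong mixing processes", hal-00725841.

[13] Stute, W. (1984), "Asymptotic normality of nearest neighbor regression function estimates", Annals of Statistics 12, 917-926.

[14] Volkonskii, V.A. and Yu.A. Rozanov (1959), "Some limit theorems for random functions I", Theory of Probability and Its Applications 4, 178-197.

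[15] Wu, W.B. and J. Mielniczuk (2002), "Kernel density estimation for linear processes", Annals of Statistics 30, 1441-1459.

[16] Yakowitz, S. (1987), "Nearest-neighbour methods for time series analysis", Journal of Time Series Analysis 8, 235-247.

[17] Yoshihara, K. (1988), "Asymptotic normality of nearest neighbor regression function estimates based on some dependent observations", Yokohama Mathematical Journal 36, 55-68.
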